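# Job-by-job rounding of random schedules, and an $O(\sqrt{\log n})$-approximation for peak memory under precedence constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

A set of $n$ jobs is to be sequenced on one machine. Each arc of a capacitated digraph on the jobs occupies storage while its tail has been processed and its head has not. The load of a job is the average of the storage in use just before and just after it. We prove that for every probability distribution on sequences there is a single sequence in which the load of *every* job is at most an absolute constant times its expected load. This sequence can be computed in polynomial time from an explicit listing of the distribution, and it obeys all precedence constraints that the listed sequences obey. Together with a linear ordering relaxation having two variables per constraint, this gives a randomized polynomial-time algorithm that meets any satisfiable system of nonnegative linear budgets on the loads within a factor $O(\sqrt{\log n})$. In particular, it gives randomized $O(\sqrt{\log n})$-approximation algorithms for peak memory, register sufficiency, and directed and undirected cutwidth and pathwidth.

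*Keywords:* Scheduling; Precedence constraints; Approximation algorithms; Linear ordering; Graph layout

## 1. Introduction

We study the following sequencing problem. A set $V$ of $n$ jobs is the vertex set of a digraph $G$ with nonnegative integer arc capacities. For a *cut* $X\subseteq V$, let $f(X)$ be the total capacity of the arcs leaving $X$. Given a sequence $\pi$ of the jobs, let $A_v^-$ be the set of jobs before $v$, and let $A_v=A_v^-\cup\{v\}$. The *load* of $v$ is
$$L_\pi(v)=\tfrac12\big(f(A_v^-)+f(A_v)\big).$$
A partial order $\prec$ may restrict the feasible sequences, and the goal is to keep the loads small. If each job has an arc of capacity $p_j$ to a common final job, the load of a job is the midpoint of its processing interval. If arcs carry intermediate results, the loads measure memory.

The 2-approximation algorithm of Chudak and Hochbaum [8] for $1|\mathrm{prec}|\sum w_jC_j$ has two steps. The first discards transitivity inequalities from the formulation of Potts [14] until two variables per inequality remain. Chudak and Hochbaum asked whether this loses anything. Following Correa and Schulz [9], Ambühl and Mastrolilli [2] showed that it does not. The second step is the rounding of Hall et al. [11], which sorts the jobs by fractional completion time. Its guarantee holds job by job, so it serves all weight vectors at once.

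For general loads the second step breaks down. If a path is traversed in a random direction, all jobs have the same expected position, so sorting is useless. A sampled sequence may overload some job. Accordingly, the known guarantees for the maximum load are much weaker than those for balanced cuts. Register sufficiency is NP-complete [16], and was first approximated by Klein et al. [12]. Recursive partitioning with the directed cut algorithm of Agarwal et al. [1] gives the ratio $O(\log^{3/2}n)$ for problems of this kind; see [17]. For undirected cutwidth and pathwidth, Bansal et al. [5] obtained $\log^{1+o(1)}n$, and Anand [3] obtained $O(\log n)$. We know of no published ratio below $\log n$ for any of these problems. Bonnet [6] showed that every constant ratio is NP-hard for cutwidth and pathwidth.

In this paper we show that job-by-job rounding is possible for every digraph. Any explicitly listed random sequence $\omega$ can be turned, in polynomial time, into one sequence $\pi$ with
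$$L_\pi(v)\le C\cdot \mathbb E\,L_\omega(v)\qquad\text{for all }v\in V,$$
where $C$ is an absolute constant (Theorem 3.10). Thus the set of achievable load bounds is convex up to a constant factor. In particular, minimizing the maximum load reduces, with constant loss, to minimizing a weighted sum of loads.

The weighted sum is handled by the first step of Chudak and Hochbaum. Without transitivity it becomes a Min 2CNF Deletion problem, which has a randomized $O(\sqrt{\log n})$-approximation [1]. We obtain the same ratio for any satisfiable system of nonnegative linear budgets, independently of their number (Theorem 4.1), and hence for the peak problems above. The constant $C$ and the degree of the running time are enormous, and we make no claim of practicality.

We do not claim the first step as new. Lemma 2.1 is the theorem of [2] in submodular form, and the ratio $O(\sqrt{\log n})$ for undirected minimum linear arrangement appears in [4], which also discusses its tournament version. Lemma 2.2 follows Carr and Vempala [7]. In Section 3, choosing a small side for every cheap cut is borrowed from the tangles of Robertson and Seymour [15]. Charging a level of recursion to arcs that bypass a piece resembles the pathwidth certificates of Groenland et al. [10].

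## 2. A relaxation with two variables per constraint

### 2.1. Dropping transitivity

Let $\delta_{uv}\in\{0,1\}$ indicate that $u$ precedes $v$, and impose only $\delta_{uv}+\delta_{vu}=1$. For such a tournament put $A_v^-=\{u:\delta_{uv}=1\}$, and define loads as before. Given $p\ge0$, its cost is $\sum_v p_vL(v)$.

**Lemma 2.1.** *Every tournament can be turned in polynomial time into a sequence of no greater cost.*

**Proof.** Maintain an ordered partition into blocks that the tournament respects, starting with one block. To *pivot* on a job $k$ of a block $B$, split $B$ into the jobs that precede $k$, then $k$, then the rest. Relations inside each part are kept.

Let $u,v\in B$ with $\delta_{uv}=1$. Pivoting on $v$ replaces $A_u^-,A_u$ by $A_u^-\cap A_v^-,\ A_u\cap A_v$. Pivoting on $u$ replaces $A_v^-,A_v$ by $A_u^-\cup A_v^-,\ A_u\cup A_v$. By submodularity, these two changes of load have a nonpositive sum. Multiply by $p_up_v$ and add over all pairs. If $\Delta_k$ is the change of cost caused by pivoting on $k$, we get $\sum_{k\in B}p_k\Delta_k\le0$. Hence some pivot does not increase the cost; if $p$ vanishes on $B$, none does. After at most $n$ pivots all blocks are singletons. □

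### 2.2. A random sequence that meets the budgets

An arc $(x,y)$ leaves $A_v^-$ exactly when the clause $\neg\delta_{xv}\vee\delta_{yv}$ fails, where $\delta_{vv}=0$. The same holds for $A_v$ with $\delta_{vv}=1$. So minimizing the cost of a tournament is a weighted Min 2CNF Deletion problem with $O(n^2)$ variables.

Agarwal et al. [1] give a randomized polynomial-time $O(\sqrt{\log N})$-approximation for that problem with $N$ variables. Weights are removed by the usual scaling and duplication. By Lemma 2.1, we can therefore minimize $\sum_vp_vL_\pi(v)$ over sequences within a factor $\alpha=O(\sqrt{\log n})$, with high probability.

**Lemma 2.2.** *Let $M$ be a nonnegative rational matrix such that $ML_\pi\le\mathbf 1$ for some sequence $\pi$. In randomized polynomial time we can list a random sequence $\omega$ with $M\,\mathbb EL_\omega\le(\alpha+1)\mathbf 1$, with high probability.*

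**Proof.** Run the ellipsoid method on the probability vectors $y$ that satisfy $y^TML_\pi\ge\alpha+1$ for all $\pi$. For any $y$, the approximation algorithm with $p=M^Ty$ returns a sequence of value at most $\alpha$, which is a violated constraint. Thus polynomially many sequences already make the system infeasible. The minimax theorem gives the required distribution on them, and it is found by linear programming. □

## 3. Job-by-job rounding

We shrink an instance in two ways. We can cut out a set of jobs and forget the arcs that are not inside it, or we can send a flow and pass to the residual graph. Both operations add to the final loads, and both can reduce the expected loads that remain. We show that an addition of $O(\sigma)$ can be matched by a reduction of $\Omega(\sigma)$ for each job. The right scale $\sigma$ depends on the job, and is found by doubling.

### 3.1. Settled and supplied sets

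Fix the random sequence $\omega$. The sets $A_v^-,A_v$ now refer to $\omega$, and $x<y$ means that $x$ precedes $y$ in $\omega$.

A *demand* is a vector $z$ on $V$ with $z(V)=0$, and $\|z\|$ is the sum of its positive entries. It is *feasible* if $z(X)\le f(X)$ for all $X$. Equivalently, $z$ is the net outflow of an arc flow within the capacities.

Let $o(A,Z)$ be the capacity of the arcs that leave $A$ and do not have both ends in $Z$. Define the *loss* and the *gain*
$$\lambda_v(Z)=\tfrac12\mathbb E\big[o(A_v^-,Z)+o(A_v,Z)\big],\qquad g_v(z)=\tfrac12\mathbb E\big[z(A_v^-)+z(A_v)\big].$$
The loss can only grow as $Z$ shrinks, and $|g_v(z)|\le\|z\|$.

We use two levels of constants, $i=1,2$. Put $\varepsilon_1=1/8$ and
$$K_i=54/\varepsilon_i,\qquad \kappa_i=\varepsilon_i^2/(4K_i),\qquad \rho_i=\kappa_i^2/192 .$$
Let $s_i$ be the least even integer that is at least $64/\rho_i$. Level 2 is determined from level 1 by $\delta=1/(16s_1^2)$ and $\varepsilon_2=\delta/4$. For a scale $\sigma>0$ put
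$$\sigma_i=\varepsilon_i\sigma,\qquad \tau=54\sigma=K_i\sigma_i,\qquad \eta=\rho_2\sigma_2/16,\qquad \gamma=\delta^2\eta/72 .$$

A set $Z$ is *settled* if there is a feasible $z$ with $\|z\|\le\sigma$ and
$$\lambda_v(Z)+g_v(z)\ge\gamma\quad\text{for all }v\in Z. \tag{1}$$

A *stream* of value $\theta$ for an outcome of $\omega$ consists of positions $k<l$ and measures $\mu,\mu'$ of mass $\theta$. The measure $\mu$ lies on positions $1,\dots,k$, and $\mu'$ lies on positions $l,\dots,n$. Both $\mu-\mu'$ and $\mu'-\mu$ must be feasible. The stream *passes* the jobs in positions $k,\dots,l$.

We fix a decomposition of a flow from $\mu$ to $\mu'$ into weighted paths. If $v$ is passed, every path has an arc leaving $A_v^-$ or $A_v$. A *marking* is a measure obtained by placing the weight of each path on one of its vertices. Any two markings of one stream satisfy
$$\xi(X)-\xi'(X)\le3f(X), \tag{2}$$
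because each of $\xi-\mu'$, $\mu'-\mu$ and $\mu-\xi'$ is feasible.

A set $P$ is *$\sigma$-supplied* if, for $i=1,2$, each outcome of $\omega$ has a stream of value $\sigma_i$, chosen so that each $v\in P$ is passed with probability at least $1-\varepsilon_i$. In that case
$$\lambda_v(\{v\})=\mathbb EL_\omega(v)\ge\sigma_1/4\ge\gamma\quad(v\in P), \tag{3}$$
so the singletons of $P$ are settled.

A set is *0-resolved* if it is settled or $2\sigma$-supplied. A set $Z$ is *$d$-resolved* if it is $(d-1)$-resolved, or if some cut $X$ with $f(X)\le\tau$ splits it into $(d-1)$-resolved sets $Z\cap X$ and $Z\setminus X$. All these properties pass to subsets. Whenever an algorithm resolves a set, it also returns the witnesses.

Until Section 3.5 we fix a $\sigma$-supplied set $P$ and its streams. We aim to divide $P$ into resolved sets.

### 3.2. Doubling the streams

An *oracle of depth $d$* for $S\subseteq P$ answers a cut $X$ by $d$-resolving either $S\cap X$ or $S\setminus X$.

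**Lemma 3.1.** *Let $0<\varepsilon\le1$ and $(1+1/\varepsilon)\theta\le\tau$. Suppose that an oracle of depth $d$ for $S$ answers all cuts of value at most $(1+1/\varepsilon)\theta$. Let $X$ be a listed random cut such that always $f(X)\le\theta$ and $S\cap X$ is $d$-resolved. Then, with polynomially many steps and queries, we can either $(d+2)$-resolve $S$, or find a cut $Y$ such that*

- *$f(Y)\le\theta/\varepsilon$ and $S\cap Y$ is $d$-resolved;*
- *$Y$ contains every $v$ with $\Pr[v\in X]\ge\varepsilon$.*

*The same holds with the two sides of every cut interchanged.*

**Proof.** Start with $Y=\emptyset$ and add the required jobs one at a time. To add $v$, let $Z$ be the union of $Y$ and an outcome of $X$ containing $v$. While some outcome has $f(Z\cup X)<f(Z)$, replace $Z$ by $Z\cup X$.

Each new $Z$ has value at most $(1+1/\varepsilon)\theta$, and we query it. If the oracle resolves $S\setminus Z$, then $Z$ and its predecessor split $S$ into three $d$-resolved sets, and we stop.

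Otherwise we end with $S\cap Z$ resolved. By submodularity, $f(Z\cap X)\le f(X)\le\theta$ for every outcome. Let $u(x)=\Pr[x\in Z\cap X]$. Then
$$\int_0^1f(\{u\ge t\})\,dt\le\mathbb Ef(Z\cap X)\le\theta.$$
So some $t\in(0,\varepsilon]$ has $f(\{u\ge t\})\le\theta/\varepsilon$. This level set is the new $Y$. It lies in $Z$ and contains every required job of $Z$.

For the last statement, note that $X\mapsto f(V\setminus X)$ is also a cut function. □

**Lemma 3.2.** *Given an oracle of depth $d$ for $S\subseteq P$ that answers all cuts of value at most $\tau$, we can $(d+8)$-resolve $S$ with polynomially many steps and queries.*

**Proof.** Fix a level $i$ and an outcome of $\omega$, and put $\theta=2\sigma_i$. Start with $k=1$ and $l=n$, and test by linear programming whether a stream of value $\theta$ exists for these positions.

Suppose it does not. Write $\hat f(u)=\int f(\{u>t\})\,dt$, which is the maximum of $z\cdot u$ over feasible $z$. Duality gives functions $u,u'$ on $V$ with $\hat f(u)+\hat f(u')<\theta$ and
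$$(u-u')(x)-(u-u')(y)\ge1 \tag{4}$$
for all $x$ in positions at most $k$ and all $y$ in positions at least $l$.

Query all level sets of $u$ of value at most $3\theta$. They form a chain from $V$ to $\emptyset$. Hence there are consecutive members $U\supset U'$ with both $S\setminus U$ and $S\cap U'$ resolved. On $U\setminus U'$ the function $u$ varies by at most $1/3$, since otherwise another level set of value at most $3\theta$ would lie between them. Do the same for $u'$.

We now have four sides of cuts whose intersections with $S$ are resolved. Outside them, $u-u'$ varies by at most $2/3$. By (4), they cover all positions up to $k$ or all positions from $l$ on. Record them as the current left or right cover, and increase $k$ or decrease $l$ accordingly.

If $k$ reaches $l$, the two covers leave at most one job, and (3) shows that $S$ is $(d+8)$-resolved. Otherwise we obtain a stream. Every job it does not pass lies in one of the two current covers. These consist of at most four sets $X$ and four complements $V\setminus X$, with $f(X)\le6\sigma_i$.

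Do this for every outcome. Choose a random outcome and a random one of its four sets of each kind, padding with empty sets. A job that fails to be passed with probability more than $\varepsilon_i$ lies in the chosen set of one kind with probability at least $\varepsilon_i/8$. Apply Lemma 3.1 to both kinds and both levels. This is allowed because $(1+8/\varepsilon_i)6\sigma_i\le\tau$. Either $S$ is $(d+2)$-resolved, or four cuts remove $d$-resolved sets and leave a $2\sigma$-supplied set. □

### 3.3. Ladders

For very small cuts an oracle is immediate.

**Lemma 3.3.** *If $f(X)\le\eta$, then $P\cap X$ or $P\setminus X$ is settled.*

**Proof.** Otherwise (1) fails with $z=0$ on both sides. So there are $u\in P\cap X$ and $v\in P\setminus X$ with $\lambda_u(X)\le\eta$ and $\lambda_v(V\setminus X)\le\eta$.

With probability at least $3/4$, the stream of level 1 passes both. In that case let $\xi$ mark on each path the tail of an arc leaving $A_u^-$ or $A_u$, and define $\xi'$ likewise for $v$. The quantity $\sigma_1-\xi(X)$ is at most $o(A_u^-,X)+o(A_u,X)$, and $\xi'(X)$ is at most the corresponding sum for $v$ and $V\setminus X$. Taking expectations in (2) gives $\frac34\sigma_1\le3\eta+4\eta$, which is false. □

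Given distinct jobs $v_1,\dots,v_m$, called *anchors*, an *ascent* of $\omega$ is a pair $a<b$ such that $v_b$ is the first anchor after $v_a$.

**Lemma 3.4.** *There is a constant $r$ with the following property. Let $v_1,\dots,v_r$ be random jobs from disjoint sets, independent of each other and of $\omega$. Suppose that $\Pr[v_c<v_b]\le\frac12+\delta$ for all $b<c$. Then for $i=1$ or $i=2$, some outcome of some subsequence of length $s_i$ has at least $2\varepsilon_is_i$ ascents in expectation over $\omega$.*

**Proof.** Put $J=\lceil s_1^2(s_2+1)/\delta^2\rceil$. Divide the indices into $s_2/2$ consecutive groups of size $s_1^J$; this defines $r$. We process the groups in order and build a set $W$ of indices. The *slot* of a later index $b$ is the number of anchors of $W$ that precede $v_b$.

Suppose that the current group has indices $b<c$ such that, with probability at least $\delta$, their slots are equal and $v_b<v_c$. Then add both to $W$. Inserting a new largest index never decreases the number of ascents, and inserting it immediately after the previous largest index adds one. So the expectation grows by at least $\delta$. If this happens in every group, we have $s_2$ anchors with at least $\delta s_2/2=2\varepsilon_2s_2$ expected ascents.

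Otherwise some group has no such pair. Subdivide it $J$ times into $s_1$ equal consecutive blocks. For a block $B$, let $q_B$ be the distribution of the slot of a uniform index of $B$, conditional on $\omega$ and the anchors of $W$. Along a random branch these vectors form a martingale of Euclidean norm at most 1. Thus some block $B$, with children $B_1,\dots,B_{s_1}$, has
$$\frac1{s_1}\sum_j\mathbb E\|q_{B_j}-q_B\|_2^2\le \frac1J,\qquad\text{and so}\qquad \sum_j\mathbb E\|q_{B_j}-q_B\|_1\le\delta .$$

Choose an index from each child, uniformly and independently. The vector of their slots is within total variation distance $\delta$ of an exchangeable vector.

Consider two chosen indices $b<c$. The probabilities of the two strict inequalities between their slots differ by at most $2\delta$. By hypothesis, $\Pr[v_c<v_b]-\Pr[v_b<v_c]\le2\delta$. Hence equal slots with $v_c<v_b$ have probability at most $\delta+4\delta$, and equal slots have probability at most $6\delta$.

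All slots are therefore distinct with probability at least $1-3s_1^2\delta=13/16$. An exchangeable vector with distinct entries is in uniformly random order. So the expected number of ascents is at least
$$(s_1-1)\big(\tfrac12(\tfrac{13}{16}-\delta)-\delta\big)\ge s_1/4=2\varepsilon_1s_1 .$$
In both cases, fix an outcome of the chosen anchors that attains the mean. □

A *staircase* of length $m$ consists of sets $Q_1,\dots,Q_m\subseteq P$ and cuts $X_1,\dots,X_m$ with
$$f(X_a)\le\tau,\qquad Q_a\subseteq X_a,\qquad Q_b\cap X_a=\emptyset\quad(b>a).$$
A *ladder of level $i$* is a staircase of length $s_i$ with anchors $v_a\in Q_a$, such that $\lambda_{v_a}(Q_a)\le\eta$ and the expected number of ascents is at least $2\varepsilon_is_i$.

**Lemma 3.5.** *Given a staircase of length $r$, we can in polynomial time either $r$-resolve one of its sets or find a ladder formed from some of its sets.*

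**Proof.** Put $\Gamma=8\gamma/\delta$, so that $(1+8/\delta)\Gamma\le\eta$ and $\Gamma+\gamma\le\eta$. For $a=1,\dots,r$ in turn we construct a cut $Y_a$ with $f(Y_a)\le\Gamma$ and $P\cap Y_a$ settled. We also construct a distribution $\ell_a$ on
$$H_a=\{v\in Q_a:\lambda_v(Q_a)\le\eta\}\setminus(Y_1\cup\dots\cup Y_{a-1}).$$
If $H_a$ is empty, the earlier cuts resolve $Q_a$.

For a distribution $\ell$ on $H_a$, let $h(x)=\Pr_{\omega,\,v\sim\ell}[x<v]$, counting $x=v$ with weight $1/2$. Then $\sum_v\ell_vg_v(z)=z\cdot h$, and $h$ has mean $1/2$ under $\ell$. Put
$$B=\{x\in P:h(x)\ge\tfrac12+\delta\},\qquad \Lambda=\{v\in H_a:h(v)\le\tfrac12+\tfrac\delta2\}.$$
Markov's inequality gives $\ell(\Lambda)\ge\delta/2$. A maximum flow computation and Lemma 3.3 give one of three outcomes.

1. There is a flow of value $\Gamma$ from $B$ to $\Lambda$. Its demand $z$ has $\sum_v\ell_vg_v(z)\ge\delta\Gamma/2$.
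2. There is a cut $X\supseteq B$, disjoint from $\Lambda$, with $f(X)\le\Gamma$ and $P\setminus X$ settled.
3. There is such a cut with $P\cap X$ settled instead.

In the third case set $\ell_a=\ell$ and $Y_a=X$, and move to $a+1$.

In the first two cases give $v\in H_a$ the payoff $g_v(z)/\Gamma$ or $\mathbf 1[v\notin X]$, respectively. The payoffs lie in $[-1,1]$ and have $\ell$-average at least $\delta/2$. Update $\ell$ by multiplicative weights. If the third case does not occur within $O(\delta^{-2}\log n)$ iterations, every $v\in H_a$ has average payoff at least $\delta/4$.

Let $\bar z$ be the average demand, counting zero in iterations of the second kind. Let $X$ be the cut of a random iteration, counting $V$ in iterations of the first kind. Each $v\in H_a$ has $g_v(\bar z)\ge\delta\Gamma/8=\gamma$ or $\Pr[v\notin X]\ge\delta/8$.

Apply Lemma 3.1 to $P$, with sides interchanged and with Lemma 3.3 as the oracle. Either all of $P$ is 2-resolved, or one cut removes a settled set containing all jobs with the second property. Also remove $Y_1,\dots,Y_{a-1}$. Each remaining job of $Q_a$ has gain at least $\gamma$, or has loss more than $\eta\ge\Gamma+\gamma$. The remainder is thus settled by $\bar z$, and $Q_a$ is $r$-resolved.

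If all $r$ steps end in the third case, draw $v_a\sim\ell_a$ independently. For $b<c$ we have $v_c\notin Y_b$, so $\Pr[v_c<v_b]\le\frac12+\delta$. Lemma 3.4 gives a ladder, which we find by enumeration. □

### 3.4. Sweeps that break ladders

A *sweep of width $w$* is a chain of cuts from $\emptyset$ to $V$, all of value at most $w$. Its *cells* are the differences of consecutive cuts.

**Lemma 3.6.** *Let $z_0$ be feasible with $\|z_0\|\le\theta$, and let $t\ge1$. We can construct a sweep of width $t\theta$ such that each cell $Z$ has a feasible demand $z_Z$ with $\|z_Z\|\le t\theta$ and*
$$z_Z(A)\ge t\big(z_0(A)-o(A,Z)\big)\quad\text{for all }A\subseteq V. \tag{5}$$

**Proof.** Call a cut $X$ *tight* if $z(X)=f(X)$. For each cell $Z$, lying between cuts $X$ and $X\cup Z$, we keep a number $s\in[1,t]$ and a feasible $z$ for which both cuts are tight. They satisfy
$$\|z\|\le s\theta,\qquad z(A)\ge s\,z_0(A)-(s-1)\,o(A,Z)\quad\text{for all }A. \tag{6}$$
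Initially $Z=V$, $s=1$ and $z=z_0$. A cell with $s=t$ is finished.

Take a flow realizing $z$, and let $y$ be the net outflow of its restriction to the arcs inside $Z$. Then $y(A)\ge z(A)-o(A,Z)$. No flow enters a tight cut, so all flow that enters $Z$ comes from $X$. Writing $z^+$ for the positive part,
$$\|y\|\le z^+(Z)+f(X)=z^+(Z)+z(X)\le\|z\|.$$
It follows that (6) is preserved on replacing $z$ by $z+\beta y$ and $s$ by $(1+\beta)s$, for any $\beta\ge0$. The two bounding cuts stay tight.

Increase $\beta$ until $s$ reaches $t$, or until some $A$ with $y(A)>0$ is tight. Tight cuts are closed under union and intersection. So in the latter case $(A\cup X)\cap(X\cup Z)$ is tight. Its $y$-value is positive, so it splits $Z$ properly, and its $f$-value is at most $\|z\|\le t\theta$.

Both new cells inherit $z$ and $s$. Condition (6) persists because $o(A,Z)$ grows as $Z$ shrinks. There are at most $n-1$ splits. □

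We next choose the starting demands. Fix a level $i$, write $\theta=\sigma_i$, and drop the index from $\varepsilon_i,K_i,\kappa_i,\rho_i,s_i$. Thus $\eta\le\rho\theta/16$.

An ascent $(a,b)$ of a ladder is *active* if the stream of this level passes both anchors. The passed jobs are consecutive, so each anchor that is not passed spoils at most one ascent. Hence at least $\varepsilon s$ ascents are active in expectation. For an active ascent define its *window* and its *errors*
$$I_a=A_{v_b}^-\setminus A_{v_a},\qquad e_a=o(A_{v_a},Q_a),\qquad e_a'=o(A_{v_b}^-,Q_b).$$
The windows are disjoint. Summed over the active ascents, each kind of error has expectation at most $2s\eta$. If $a$ does not start an active ascent, put $I_a=\emptyset$. For a ladder $\mathcal F$ and a demand $z$, put
$$\Phi(z,\mathcal F)=\frac1s\,\mathbb E\sum_{(a,b)\text{ active}}|z(A_{v_a})| .$$
This depends on $\mathcal F$ only through its level and its ordered anchors.

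**Lemma 3.7.** *Given a list of ladders of this level, we can find $q=\lceil64/\rho^2\rceil$ feasible demands $z_j$, with $\|z_j\|\le\theta/3$ and $-z_j$ feasible, such that $\frac1q\sum_j\Phi(z_j,\mathcal F)\ge\rho\theta/2$ for every listed $\mathcal F$. The time is polynomial in the input and the length of the list.*

**Proof.** *Markings.* Fix a ladder, an outcome $\omega$, and an active ascent $(a,b)$. On each path of the stream, consider the portion from its last vertex in $A_{v_a}$ to the first subsequent vertex outside $A_{v_b}^-$. Except for paths of total weight at most $e_a+e_a'$, its first arc is inside $Q_a$ and its last arc is inside $Q_b$. It then contains an arc that leaves $X_a$ and has both ends in $I_a$. Assign the path to one such arc.

Let $\xi_a^\omega$ mark the tail of the assigned arc. Unassigned paths are marked at their starts, and so are all paths when $a$ starts no active ascent.

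Let $m_a(e)$ be the expected weight assigned to the arc $e$ for index $a$, and let $c(e)$ be its capacity. Then
$$\sum_{a,e}m_a(e)\ge\varepsilon s\theta-4s\eta\ge\varepsilon s\theta/2 .$$
Let $\omega'$ be an independent copy of $\omega$. The arc $e$ lies inside $I_a(\omega')$ with probability at least $m_a(e)/c(e)$. Since $\sum_af(X_a)\le sK\theta$, the Cauchy–Schwarz inequality gives
$$\mathbb E\sum_a\xi_a^\omega\big(I_a(\omega')\big)\ge\sum_{a,e}\frac{m_a(e)^2}{c(e)}\ge\kappa s\theta. \tag{7}$$

*One demand for a random ladder.* Let $\mathcal Z$ be the set of demands $(\xi-\xi')/3$, where $\xi,\xi'$ are markings just defined for the same $\omega$, possibly from different ladders. This set has polynomial size and is closed under negation. By (2), its members are feasible. We claim that for every distribution of $\mathcal F$ on the list, some $z\in\mathcal Z$ has $\mathbb E\Phi(z,\mathcal F)\ge\rho\theta$.

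Fix $\omega$ and $\omega'$, and draw $\mathcal F$ and a uniform index $a$. On the event that $a$ starts an active ascent of $\omega'$, the anchor $v_a$ has a distribution of some total mass $m\le1$. No job has mass more than $1/s$. Lay these masses out along $[0,m]$ in the order $\omega'$, and let $v(u)$ be the job at the point $u$. On that event, choose $U$ uniformly in the interval of $v_a$. Then $U$ has density 1 on $[0,m]$.

Let $w_a$ be the mass of the jobs in $I_a(\omega')$. The windows of a ladder are disjoint, so $\mathbb Ew_a\le1/s$. Define
$$F_a(u)=\xi_a^\omega\big(A_{v(u)}(\omega')\big)/\theta,$$
and let $\bar F$ be its mean over $(\mathcal F,a)$. These functions are nondecreasing, with values in $[0,1]$.

Put $\zeta=\kappa/16$ and take $d\in[\zeta,2\zeta]$. If $U\in[2\zeta,m-2\zeta]$ and $w_a+1/s<\zeta$, then
$$F_a(U+d)-F_a(U-d)\ge\xi_a^\omega(I_a(\omega'))/\theta .$$
The excluded cases have probability at most $4\zeta+2/(s\zeta)$. On the other hand, the integral of $\bar F(u+d)-\bar F(u-d)$ over $[2\zeta,m-2\zeta]$ is at most $4\zeta$. Comparing $F_a$ with $\bar F$ and averaging over $d$ gives
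$$\mathbb E\,\xi_a^\omega(I_a(\omega'))/\theta\le8\zeta+\frac2{s\zeta}+\frac1\zeta\,\mathbb E\int_0^m|F_a-\bar F| .$$
Now average over $\omega$ and $\omega'$. By (7) and $s\ge128/\kappa^2$, we get $\mathbb E\int|F_a-\bar F|\ge\kappa^2/64$.

By Jensen's inequality, the bound persists when $\bar F$ is replaced by the function of an independently drawn ladder and index. For the corresponding $z\in\mathcal Z$, the mean of $\Phi(z,\cdot)$ over ladders is $\mathbb E_{\omega'}\int_0^m|z(A_{v(u)})|\,du$. Its average over the choice of $z$ is thus at least $\kappa^2\theta/192=\rho\theta$. This proves the claim.

*A constant number of demands for all ladders.* By the minimax theorem, there is a random $z\in\mathcal Z$ with $\mathbb E\Phi(z,\mathcal F)\ge\rho\theta$ for every listed $\mathcal F$. Draw $q$ independent samples.

Fix $\omega'$. As $A$ runs through its prefixes, $|z(A)|$ is a difference of two nondecreasing functions with values in $[0,\theta]$. Each of these is $\theta$ times an average of threshold indicators. The Dvoretzky–Kiefer–Wolfowitz inequality [13] bounds the expected uniform error of an empirical distribution function by $2/\sqrt q$. Therefore
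$$\mathbb E\max_A\Big|\frac1q\sum_j|z_j(A)|-\mathbb E|z(A)|\Big|\le\frac{4\theta}{\sqrt q}\le\frac{\rho\theta}2 .$$
Some choice of samples attains this bound on average over $\omega'$. That choice works for all ladders simultaneously, and we find it by enumerating $\mathcal Z^q$. □

**Lemma 3.8.** *Apply Lemma 3.6 to each of the $2q$ demands $\pm z_j$, with $t=32(K+1)/\rho$. No ladder of this level with the same ordered anchors as a listed ladder has $\bigcup_aQ_a$ inside a single cell of each of these sweeps.*

**Proof.** Suppose that one does. Some $z_0=\pm z_j$ has
$$\mathbb E\sum_{(a,b)\text{ active}}\max\{z_0(A_{v_a}),0\}\ge s\rho\theta/4 .$$
Let $Z$ be the cell of its sweep that contains the ladder.

For an active ascent $(a,b)$, put $W=A_{v_a}\cup(X_a\cap A_{v_b}^-)$. We claim that $f(W)\le f(X_a)+e_a+e_a'$. Consider an arc that leaves $W$ and is counted in neither $f(X_a)$ nor $e_a$. If its tail is in $A_{v_a}$, it is inside $Q_a$; otherwise its tail is in $X_a$. In both cases both ends are in $X_a$. Hence it leaves $A_{v_b}^-$ and is not inside $Q_b$, so it is counted in $e_a'$.

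Since $W\setminus A_{v_a}\subseteq I_a$, inequality (5) gives
$$t\big(z_0(A_{v_a})-e_a\big)\le z_Z(A_{v_a})\le K\theta+e_a+e_a'+\sum_{x\in I_a}|z_Z(x)| .$$
Add this over the active ascents with $z_0(A_{v_a})>0$, and take expectations:
$$t\,(s\rho\theta/4-2s\eta)\le sK\theta+4s\eta+2t\theta .$$
The left side is at least $ts\rho\theta/8$. By the choices of $t$ and $s$, the right side is at most $ts\rho\theta/16$. This is a contradiction. □

### 3.5. The rounding theorem

**Lemma 3.9.** *In polynomial time we can find $O(1)$ sweeps of width $O(\sigma)$ whose common refinement divides $P$ into $9r$-resolved sets.*

**Proof.** Keep a list of ladders, initially empty, and compute the sweeps of Lemma 3.8 for both levels. On each part $S$ of $P$, run the algorithm of Lemma 3.2. When it queries a cut $X$, suspend it and call it recursively on $S\setminus X$. If that call finishes, its result answers the query.

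Suppose that $r$ queries $(S_1,X_1),\dots,(S_r,X_r)$ are pending, where $S_{a+1}=S_a\setminus X_a$. The sets $Q_a=S_a\cap X_a$ form a staircase, and we apply Lemma 3.5.

- If it resolves $Q_a$, abandon the calls made after query $a$, and answer that query with $Q_a$.
- If it returns a ladder, add the ladder to the list and restart everything.

By Lemma 3.8, each added ladder has a new tuple of anchors for its level. So there are at most $n^{s_1}+n^{s_2}$ restarts. Between restarts the recursion has depth at most $r$, and each call makes polynomially many queries. Each level of recursion adds at most 8 to the depth of resolution, which is therefore at most $r+8r$. □

**Theorem 3.10.** *There is an absolute constant $C$ with the following property. For every capacitated digraph and every random sequence $\omega$, there is a sequence $\pi$ with $L_\pi(v)\le C\,\mathbb EL_\omega(v)$ for all $v$. If the distribution is listed with rational probabilities, $\pi$ can be found in deterministic polynomial time. If every outcome of $\omega$ obeys $\prec$, then $\pi$ can be chosen to obey $\prec$.*

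**Proof.** We first ignore $\prec$ and use induction on $n$. The case $n=1$ is trivial. If a proper nonempty cut $X$ has $f(X)=0$, put $X$ first and treat the two induced subgraphs separately.

Otherwise $V$ is $\sigma$-supplied, with $\sigma$ the least positive capacity: use paths from the first job to the last and back. Apply Lemma 3.9 and the resulting resolutions. Set the settled parts aside, and continue with each $2\sigma$-supplied part at scale $2\sigma$. By (3), after polynomially many doublings every job lies in a settled part.

Order the parts lexicographically, according to the cuts that produced them, always placing the inside of a cut first. Consider a part $Z$ settled at scale $\sigma$, and let $X$ be the union of the earlier parts. An arc leaving $X$ or $X\cup Z$ leaves one of the cuts that bound $Z$ or an ancestor of $Z$. At each scale $\sigma'$ there are $O(1)$ such cuts, each of value $O(\sigma')$. The scales are geometric, so
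$$f(X)+f(X\cup Z)=O(\sigma). \tag{8}$$

Let $\varphi$ be a flow realizing the demand $z$ in (1). For $\beta\in[0,1]$, the residual graph of $\beta\varphi$ has cut function $f-\beta z$. Let $G_\beta$ be its subgraph induced by $Z$, and restrict $\omega$ to $Z$.

The decrease in the expected load of $v\in Z$, from $G$ to $G_\beta$, is affine in $\beta$. It equals $\lambda_v(Z)$ at $\beta=0$, and is at least $g_v(z)$ at $\beta=1$. By (1), it is at least $\gamma/2$ for $G_{1/2}$. Moreover, by (8) and $\|z\|\le\sigma$, every $B\subseteq Z$ satisfies
$$f(X\cup B)\le f_{G_{1/2}}(B)+O(\sigma).$$

If $Z\ne V$, sequence $Z$ by induction in $G_{1/2}$. The load of $v$ in $G$ is then at most
$$C\big(\mathbb EL_\omega(v)-\gamma/2\big)+O(\sigma).$$
The ratio $\sigma/\gamma$ is an absolute constant, so this is at most $C\,\mathbb EL_\omega(v)$ for a large enough $C$.

If $Z=V$, the losses vanish and $g_v(z)\ge\gamma$ for all $v$. Take the largest $\beta\ge1$ for which $\beta z$ is feasible, and pass to the residual graph of a flow realizing it. Every expected load falls by at least $\beta\gamma$, and every cut changes by at most $\beta\sigma$. The residual graph has a proper cut of value zero, so induction applies again.

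It remains to control the lengths of the numbers. Before each inductive step, multiply the capacities by a large constant times $n^2$. Round the flow defining each residual graph down to integers. This preserves tight cuts and changes every cut by at most $n^2$, which is now a small fraction of $\gamma$. The capacities gain $O(\log n)$ bits per level of induction.

Similarly, after each split in Lemma 3.6, round $s$ and the arc flows down to multiples of $1/N$. Tight cuts remain tight, and later steps magnify errors by at most the constant $t$. An integer $N$ of polynomial length makes the total error negligible against the factor-two slack in Lemma 3.8. All other steps are linear programs, minimum cuts, multiplicative updates or polynomial enumerations.

Finally, let $T\ge1$ bound the total capacity. For each $j\prec k$, add an arc $(k,j)$ of capacity greater than $2CT$. This does not change the loads of feasible sequences. An infeasible sequence now has a load greater than $CT$, so it cannot be the output. □

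## 4. New approximation algorithms

**Theorem 4.1.** *Let a capacitated digraph, a partial order $\prec$ and a nonnegative rational matrix $M$ be given. Suppose that some feasible sequence satisfies $ML_\pi\le\mathbf 1$. Then a randomized polynomial-time algorithm finds, with high probability, a feasible sequence with $ML_\pi\le O(\sqrt{\log n})\,\mathbf 1$.*

**Proof.** Let $T\ge1$ bound the total capacity. Add the budgets $L(v)/T\le1$ for all $v$. For each $j\prec k$, add an arc $(k,j)$ of capacity greater than $2C(\alpha+1)T$. The assumed sequence still meets all budgets. Lemma 2.2 followed by Theorem 3.10 meets them within a factor $C(\alpha+1)$. The added budgets then force the output to obey $\prec$. □

In the *peak memory* problem, each job $u$ creates an output of a given size and has a given set of users. The output is held from the start of $u$ until $u$ and all its users have been processed. We minimize the largest total size held, over sequences that obey $\prec$.

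Register sufficiency is the case of unit sizes in which the users of $u$ are its successors in the precedence graph, up to an additive one that depends on convention. *Directed cutwidth* is the minimum over sequences of the largest $f$-value of a prefix.

**Corollary 4.2.** *Peak memory, register sufficiency, directed cutwidth, directed pathwidth, cutwidth and pathwidth have randomized polynomial-time $O(\sqrt{\log n})$-approximation algorithms. For peak memory, any satisfiable positive memory bounds on the individual jobs can be met within the same factor.*

**Proof.** The largest value of a prefix is within a factor of 2 of the largest load. So directed cutwidth follows from Theorem 4.1 by searching for the optimal value.

For peak memory, add for each $u$ a release job $u'$ that must follow $u$ and its users. Add an arc $(u,u')$ whose capacity is the size of the output of $u$. In any feasible sequence, the memory held at an original job $v$ is at most $f(A_v)\le2L(v)$. If the releases are made as early as possible, $L(v)$ is at most that memory. Apply Theorem 4.1 with budgets on the original jobs.

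Now take unit sizes and no precedence constraints, and let the users of a vertex be its out-neighbors in a given digraph. The optimal peak is one more than the directed vertex separation number, which equals the directed pathwidth [18]. Width zero means that the digraph is acyclic, and is recognized directly.

The undirected problems follow by replacing each edge with two opposite arcs. □

Two questions remain open. The first is whether Theorem 3.10 holds for every nonnegative submodular function; our proof uses the paths of a flow. The second is the best value of $C$. For completion times, the sorting rule of [11] gives the factor 2.
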